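# Worst-Case Sparsity and Generalization of Iterative Reweighting with Good Similarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of quantifying what each iteration gains in DASF, the domain adaptation algorithm of Morvant, Habrard and Ayache. DASF solves a 1-norm regularized hinge-loss program, multiplies the similarity function by the solution, and starts again. Its original analysis bounds the 1-norm of one solution by $1/(\lambda+b)$, where $\lambda$ weights the 1-norm and $b$ measures the adaptation regularizer. We show that after $L\ge2$ iterations at most $\lambda^{-1}(\lambda+b)^{-1/(L-1)}$ landmarks remain, for any data and any similarity bounded by one. When $\lambda+b\le2^{-10}$, we construct examples attaining this bound up to an absolute constant for every $L\ge2$. We also prove a generalization bound, for landmarks chosen independently of the sample, whose complexity term is $\lambda^{-1-1/(2L-1)}$ when $b=0$. In the case of zero training loss, the algorithm's own output attains this bound up to logarithmic factors, provided the complexity term is above a constant and at most the sample size. Both lower bounds use specially built good similarities, fixed hyperparameters and a prescribed number of iterations.

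## I. INTRODUCTION

In domain adaptation, a classifier is trained on a source distribution and used on a different target distribution. The bound of Ben-David et al. [3] suggests looking for a representation in which the two are close. Morvant, Habrard and Ayache [1] do so in the framework of Balcan et al. [2], where a point is represented by its similarities to landmarks. Their algorithm, DASF, alternates between solving a linear program and reweighting the similarities by its solution. It produces very sparse models in experiments. However, the sparsity lemma and the generalization bound of [1] concern a single program, and the lemma controls a norm rather than the number of landmarks.

Multiplicative reweighting goes back at least to Weston et al. [4]. It is closely related to the adaptive Lasso [5] and to reweighted $\ell_1$ minimization [6]. Zhang [7] analyzed successive stages of such methods under sparse eigenvalue conditions. Chen, Xu and Ye [8] bounded the support of local minimizers of $\ell_p$-penalized least squares without such conditions, by showing that nonzero entries cannot be small. On the statistical side, margin theory gives a complexity term of order $\lambda^{-2}$ for classifiers of 1-norm $1/\lambda$ [9]. Koltchinskii and Panchenko [10] improved this when the coefficients decay quickly, and Grønlund et al. [11] proved nearly matching lower bounds for general voting classifiers. To our knowledge, neither the worst-case sparsity nor the worst-case generalization after a given number of reweightings has been determined.

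In this article we determine the first up to a constant factor and, for zero training loss, the second up to logarithmic factors. They obey different laws, shown in Table I. The upper bounds follow from Hölder's inequality and the arguments of [8]–[10]. The main work lies in the lower bounds, which must control the exact solutions of a whole sequence of programs on one sample.

**Table I.** Worst-case orders for $b=0$ and small $\lambda$. Logarithmic factors are omitted in the last row.

| Iterations | 1 | 2 | 3 | $L$ |
|---|---|---|---|---|
| Number of landmarks | unbounded | $\lambda^{-2}$ | $\lambda^{-3/2}$ | $\lambda^{-1-1/(L-1)}$ |
| Complexity term | $\lambda^{-2}$ | $\lambda^{-4/3}$ | $\lambda^{-6/5}$ | $\lambda^{-1-1/(2L-1)}$ |

Section II recalls the algorithm, Section III states the bounds, and Section IV presents the constructions. The proofs are in the Appendix.

## II. LEARNING WITH REWEIGHTED SIMILARITY FUNCTIONS

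Let $P_S$ be a source distribution on $X\times\{-1,+1\}$ and let $K:X\times X\to[-1,1]$ be a similarity. We need the following case of the definition of Balcan et al.

**Definition 1 ([2]).** $K$ is $(0,\gamma,\tau)$-*good* for $P_S$ if there is a set of *reasonable* points, of probability at least $\tau$, such that almost every $(x,y)$ satisfies
$$\mathbb E_{(x',y')\sim P_S}[\,yy'K(x,x')\mid x'\text{ reasonable}\,]\ge\gamma .$$

The learner has a labeled sample $LS=\{(x_i,y_i)\}_{i=1}^n$, an unlabeled target sample, and landmarks $R=\{x'_1,\dots,x'_d\}$. Put $K_1=K$. At iteration $l$, DASF chooses hyperparameters $\lambda_l,\beta_l$ and a set $C_l$ of source-target pairs. It then computes a minimizer $\alpha^l$ of
$$
\frac1n\sum_{i}\Big[1-y_i\sum_j\alpha_jK_l(x_i,x'_j)\Big]_+ +\lambda_l\|\alpha\|_1+\beta_l\sum_{(x_s,x_t)\in C_l}\sum_j|\alpha_j|\,\big|K_l(x_s,x'_j)-K_l(x_t,x'_j)\big| \tag{1}
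$$
and sets $K_{l+1}(\cdot,x'_j)=\alpha^l_jK_l(\cdot,x'_j)$. The classifier of iteration $l$ is $h_l=\operatorname{sign}g_l$, where
$$g_l=\sum_jw^l_jK(\cdot,x'_j),\qquad w^l_j=\alpha^1_j\cdots\alpha^l_j,\qquad w_j^0=1 .$$

Following [1], let $B_R(C)=\min_j\max_{(x_s,x_t)\in C}|K(x_s,x'_j)-K(x_t,x'_j)|$.

**Definition 2.** Let $\lambda>0$ and $b\ge0$. A $(\lambda,b)$-*run* is an execution in which $\lambda_l\ge\lambda$, $\beta_l\ge0$ and $\beta_lB_R(C_l)\ge b$ for all $l$. These choices, and the breaking of ties, may depend on the data in any way. The run is *plain* if $\lambda_l=\lambda$, $\beta_l=b$, and every $C_l$ consists of the same single pair, whose similarities to each landmark differ by exactly 1.

Our upper bounds hold for all $(\lambda,b)$-runs, including those tuned by reverse validation. Our lower bounds use plain runs of prescribed length, with no early stopping.

In [1], $K_{l+1}$ may be normalized to keep it in $[-1,1]$. The proofs of our upper bounds still apply if it is divided by a number at least 1. Enlarging it amounts to lowering $\lambda$ and must be counted as such. In our constructions every $K_l$ already takes values in $[-1,1]$.

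## III. SPARSITY ANALYSIS AND GENERALIZATION BOUNDS

Both bounds are expressed through the quantity
$$A_L=\frac1{(\lambda+b)\,\lambda^{L-1}} .$$

**Lemma 1.** *For every $(\lambda,b)$-run and every $L\ge1$:*

1. $\sum_j|w^L_j|^{1/L}\le A_L^{1/L}$;
2. $b\|w^L\|_1\le1$;
3. *if $w^L_j\ne0$, then $|w^{L-1}_j|\ge\lambda$.*

*Proof:* See Appendix A.

For $L=1$, item 1 is Lemma 2 of [1]. The link between coordinatewise products and fractional norms is well known, see for instance [12]. Item 3 is in the spirit of [8].

### A. The Number of Landmarks

For $L\ge2$, define
$$s_L=A_L^{1/(L-1)}=\frac1{\lambda\,(\lambda+b)^{1/(L-1)}} .$$

**Theorem 1.** *In every $(\lambda,b)$-run and for every $L\ge2$, the model $g_L$ uses at most $s_L$ landmarks.*

*Proof:* See Appendix A.

This bound involves neither $n$ nor $d$. It cannot be improved by more than a constant factor.

**Theorem 2.** *Let $\lambda+b\le2^{-10}$ and $L\ge2$. There are a source distribution, a $(0,\lambda+b,1/8)$-good similarity, landmarks and a target sample with the following property. With probability tending to one as $n\to\infty$, there is a plain run in which the first $L$ programs have unique solutions with zero hinge loss, and $g_L$ uses at least $2^{-22}s_L$ landmarks.*

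*Proof:* See Appendix D.

Hence, for any fixed $D>1$, the number of iterations needed to guarantee at most $D/\lambda$ landmarks is $\Theta(\ln\frac1{\lambda+b})$ as $\lambda+b\to0$. The two theorems also quantify the suggestion in [1] that distant domains lead to sparser models. In the worst case the distance acts only through the power $1/(L-1)$, so its effect fades with the iterations.

### B. Generalization

For $L\ge1$, define
$$\kappa_L=\min\Big\{b^{-2},\ A_L^{1/(L-1/2)}\Big\}=\min\Big\{\frac1{b^2},\ \frac1\lambda\Big(\frac{\sqrt\lambda}{\lambda+b}\Big)^{2/(2L-1)}\Big\},$$
with $b^{-2}=\infty$ if $b=0$. Let $\hat e_L$ be the fraction of $LS$ on which $yg_L(x)<1$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Fix $K$, $R$, $\lambda$ and $b$, and draw $n\ge3$ examples i.i.d. from $P_S$. With probability at least $1-\delta$, every $(\lambda,b)$-run satisfies, for all $L\ge1$,*
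$$\operatorname{err}_S(h_L)\le\hat e_L+C\Big(\sqrt{\hat e_L\Gamma_L}+\Gamma_L\Big),\qquad \Gamma_L=\frac{\lceil\kappa_L\rceil\ln n\,\ln(dn)+\ln(1/\delta)}n .$$

*Proof:* See Appendix B.

Since the bound is uniform in $L$, it applies under any stopping rule. The next theorem shows that $\kappa_L$ is the right complexity term for the classifier that the algorithm actually returns.

**Theorem 4.** *There are absolute constants $c_0,\kappa_*>0$ with the following property. Let $L\ge1$ and $n\ge\kappa_L\ge\kappa_*$. There are a source distribution, a $(0,\lambda+b,1/8)$-good similarity, at most $\kappa_L$ landmarks and a target sample such that the following holds with probability at least $1/2$ over $LS$. There is a plain run in which the first $L$ programs have unique solutions, $\hat e_L=0$, and*
$$\operatorname{err}_S(h_L)\ge\frac{c_0\,\kappa_L}{n\ln^2\kappa_L}.$$

*Proof:* See Appendix G.

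There are two regimes. If $\lambda+b<\sqrt\lambda$, then $\kappa_L$ decreases from $(\lambda+b)^{-2}$ towards $1/\lambda$. If $\sqrt\lambda\le b\le1$, then $\kappa_L$ stays between $1/(4b^2)$ and $1/b^2$, so reweighting does not improve the order of the complexity term.

Adding $\frac12d_{\mathcal H\Delta\mathcal H}$ and the joint error $\nu$ to Theorem 3 gives a bound on the target error [3]. The lower bound carries over. Take as target domain $P_S$ mixed with an arbitrarily small mass on the two target points of Section IV-A, and an unlabeled sample that contains them. Both added terms are then arbitrarily small, and the target error is arbitrarily close to the source error.

## IV. A LADDER OF EXAMPLES: A WAY TO KEEP LANDMARKS ALIVE

Keeping a weight unchanged costs $\lambda$ in (1), whereas dividing it by $r$ costs only $\lambda/r$. About $r/\lambda$ landmarks can therefore survive as long as their weights shrink by a factor $r$ at each iteration. The difficulty is to prevent them from shrinking all at once. We do this by tying them to a second group of weights, which must double at each step.

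### A. Types and Optimality Certificates

A *type* is a linear form $w\mapsto\langle p,w\rangle$ with $p\in[-1,1]^d$. Given finitely many types and their probabilities, we generate an example as follows. Draw a type and an independent uniform label $y$, and return a point whose vector of similarities to the landmarks is $yp$. The margin of $w$ on this example is the value of the type at $w$.

One type $e$, with vector $p^0$ and probability at least $1/4$, is called the *anchor*. We write the other types as $e+q$.

Choose $\tilde p\in[-1,1]^d$ with $|\tilde p_j-p^0_j|=1$ for all $j$. The target sample consists of two points with similarity vectors $\pm\tilde p$. Pairing any anchor example with the target point of the same sign gives a plain run.

To obtain goodness, suppose that $w^*\ge0$, that $\|w^*\|_1\le1/(\lambda+b)$, and that every type is at least 1 at $w^*$. Let the positive anchor examples be the landmarks themselves, with $x'_j$ drawn with probability proportional to $w^*_j$. Set $K(x,x')=0$ when $x'$ is not a landmark. Taking the landmarks as reasonable points shows that $K$ is $(0,\lambda+b,1/8)$-good.

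When $w^{l-1}>0$, we define the *price* at iteration $l$ as the linear form
$$\pi_l(w)=\sum_j\big(\lambda/w_j^{l-1}+b\big)w_j .$$

**Lemma 2.** *Consider a plain run with $w^{l-1}>0$. Let $w\ge0$ satisfy $e(w)=1$ and $q(w)\ge0$ for every type $e+q$ in $LS$. Suppose that some types $e+q_i$, $i\in I$, satisfy $q_i(w)=0$, that $e$ and these $q_i$ span all linear forms, and that*
$$\pi_l=Ve+\sum_{i\in I}\mu_iq_i,\qquad 0<\mu_i<f_i,\qquad \sum_{i\in I}\mu_i<V<f_0 ,$$
*where $f_i$ and $f_0$ are the frequencies in $LS$ of $e+q_i$ and of $e$. Then program $l$ has a unique solution, its hinge loss is zero, and $w^l=w$.*

*Proof:* See Appendix C.

### B. The Ladder

The parameters are a real $Z>0$ and positive integers $m,r$, with $r=1$ or $r\ge3$. Put $N=rm$ and $S=r^{L-1}$. The landmarks form three groups $G_1,G_2,G_3$ of sizes $N,m,m$. Define
$$a=\frac1Z\sum_{j\in G_1}w_j,\qquad c=\frac1Z\sum_{j\in G_2}w_j,\qquad e=\frac1Z\sum_{j\in G_3}w_j .$$

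We use $M$ *rung* types $e+q_i$, each of probability $1/(4M)$.

* If $r\ge3$, let $a_l=r^{1-l}$, $c_l=2^{l-1}$, $\theta=1-1/r$ and $M=L+1$. The rungs are given by
$$q_i=M\Big(\frac a{a_i}+\theta\frac c{c_i}-(1+\theta)e\Big),\qquad i=0,\dots,L .$$
* If $r=1$, let $a_l=c_l=1$ and $M=2$. The rungs are given by $2(a-e)$ and $2(c-e)$.

Each landmark $j$ also has an *equalizer* type $e+\frac12(w_j-\bar w)$, of probability $1/(16N)$, where $\bar w$ is the mean weight in the group of $j$. The anchor receives the remaining probability. A sample is *typical* if each of these types has frequency at least half its probability.

We require
$$\lambda m\le\tfrac1{64},\quad(\lambda+b)Z\le\tfrac1{64},\quad Zc_L\le\tfrac m2,\quad Z\ge4MS,\quad\text{and, if }r\ge3,\quad bZc_L\le\lambda m. \tag{2}$$

**Lemma 3.** *Assume (2). The construction defines a $(0,\lambda+b,1/8)$-good similarity. On a typical sample, each program $l\le L$ of the plain run has a unique solution with zero hinge loss. The entries of $w^l$ on $G_1,G_2,G_3$ are respectively*
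$$Za_l/N,\qquad Zc_l/m,\qquad Z/m .$$

*Proof:* See Appendix C.

### C. Storing the Sample in the Weights

For Theorem 4, we make the weights of $G_1$ record which of $N-1$ rare examples were drawn. Rare examples are a classical device in lower bounds [13]. Here each of them is too light to resist the penalty at later iterations. We therefore write the record during the first iteration and let the reweighting itself preserve it.

Let $N\ge2$ be a power of two. Let $U$ be the $N\times(N-1)$ matrix obtained from the Sylvester–Hadamard matrix by deleting its all-ones column and dividing by $\sqrt N$. Then $U^\top U=I$ and $U^\top\mathbf 1=0$.

Given $\eta>0$, call $\sigma\in\{\pm1\}^{N-1}$ *regular* if $v=\eta U\sigma$ satisfies
$$\|v\|_\infty\le\frac14,\qquad\Big\|U^\top\Big(\frac1{1+v_j}\Big)_j+\eta\sigma\Big\|_\infty\le\frac\eta2. \tag{3}$$

**Lemma 4.** *There is an absolute constant $\eta_0\in(0,1/32]$ such that, if $\eta\le\eta_0/\ln N$, a uniform $\sigma$ is regular with probability at least $31/32$.*

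*Proof:* See Appendix E.

Fix such an $\eta$, a sign vector $\chi\in\{\pm1\}^{N-1}$, a small $\zeta>0$ and a sample size $n\ge N$. Define the linear forms $\xi=\frac N{Z\eta}U^\top w_{G_1}$, and replace the anchor everywhere by
$$e=\frac1Z\sum_{j\in G_3}w_j-\zeta\langle\chi,\xi\rangle .$$
Remove the equalizers of $G_1$. For each $i\le N-1$, add

* two *wall* types $e+S(a\pm\xi_i)$, each of probability $1/(16N)$;
* one *rare* type $e+S(\chi_i\xi_i-a)$, of probability $1/(16n)$.

There are at most $4N$ walls and equalizers, so the anchor still has probability at least $1/4$. Typicality now refers to all types except the rare ones. The *record* of a sample is the vector $\sigma$ with $\sigma_i=\chi_i$ if rare type $i$ was drawn, and $\sigma_i=-\chi_i$ otherwise.

**Lemma 5.** *Assume (2), $Z\ge4S\sqrt N/\eta$, and that $\chi$ is regular. For all sufficiently small $\zeta$, the construction defines a $(0,\lambda+b,1/8)$-good similarity with the following property. On every typical sample with a regular record $\sigma$, each program $l\le L$ of the plain run has a unique solution with zero hinge loss, and*
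$$a(w^l)=a_l,\qquad\xi(w^l)=a_l\sigma,\qquad e(w^l)=1 .$$
*In particular, $g_L$ has margin $-1$ on every rare type that was not drawn.*

*Proof:* See Appendix F.

The extra factor $\sqrt N$ in the condition on $Z$ is what changes the exponent $1/(L-1)$ into $1/(L-1/2)$.

## V. CONCLUSION

We have studied how far the sparsity and generalization guarantees of [1] can be strengthened when the iterations are taken into account. For small $\lambda+b$, the worst-case number of landmarks after $L\ge2$ iterations is $s_L$ up to a constant factor. With zero training loss, and in the range of Theorem 4, the worst-case error is $\kappa_L/n$ up to logarithmic factors. Each reweighting thus improves both guarantees when the adaptation regularizer is weak, and a bound based on counting landmarks misses part of the statistical gain.

It remains to close the logarithmic gap between Theorems 3 and 4, and to decide whether the square-root term of Theorem 3 is attained. Another question is whether the same exponents occur for a fixed similarity such as the Gaussian kernel.

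## APPENDIX

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* The objective (1) equals 1 at $\alpha=0$. At $\alpha^l$, its last term is at least $b\|w^l\|_1$. Hence
$$\lambda\|\alpha^l\|_1+b\|w^l\|_1\le1 .$$
This gives item 2 and $\|\alpha^l\|_1\le1/\lambda$. Since $w^1=\alpha^1$, it also gives $\|\alpha^1\|_1\le1/(\lambda+b)$. By Hölder's inequality with $L$ factors,
$$\sum_j|w_j^L|^{1/L}\le\sum_j\prod_{l\le L}|\alpha^l_j|^{1/L}\le\prod_{l\le L}\|\alpha^l\|_1^{1/L}\le A_L^{1/L}.$$

For item 3, replace $\alpha^L_j\neq0$ by zero. The hinge loss rises by at most $|\alpha^L_j||w^{L-1}_j|$, and the penalties fall by at least $\lambda|\alpha^L_j|$. Optimality forces $|w_j^{L-1}|\ge\lambda$. ∎

*Proof of Theorem 1:* If $g_L$ uses $k$ landmarks, items 3 and 1 give
$$k\lambda^{1/(L-1)}\le\sum_j|w^{L-1}_j|^{1/(L-1)}\le A_{L-1}^{1/(L-1)}.$$
Since $A_{L-1}/\lambda=A_L$, we obtain $k\le s_L$. ∎

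### B. Proof of Theorem 3

We use the relative Vapnik–Chervonenkis inequality [14, Section 5.1]. For a class of events with growth function $\Pi$, with probability at least $1-\delta'$, every event $E$ of the class satisfies
$$P(E)\le\hat P(E)+2\sqrt{\hat P(E)\epsilon}+4\epsilon,\qquad\epsilon=\frac{\ln\Pi(2n)+\ln(4/\delta')}n, \tag{4}$$
where $\hat P$ is the empirical measure.

*Proof:* Let $k=\lceil\kappa_L\rceil$. We may assume $k\le n$, since otherwise the bound is trivial. Call *tail* what remains of $w^L$ after removing its $k$ entries of largest absolute value.

The tail has 1-norm $t\le\sqrt k$. If $\kappa_L=b^{-2}$, this follows from item 2 of Lemma 1. Otherwise $A_L\le k^{L-1/2}$. By item 1, every tail entry is at most $A_Lk^{-L}$ in absolute value, so
$$t\le(A_Lk^{-L})^{1-1/L}A_L^{1/L}=A_Lk^{1-L}\le\sqrt k .$$

We now sample the tail as in [9], [10]. Draw $k'=\lceil8k\ln n\rceil$ independent tail indices with probabilities $|w^L_j|/t$. Replace the tail part of $g_L$ by the average of the corresponding functions $t\operatorname{sign}(w_j^L)K(\cdot,x'_j)$, and call the result $f$. If $t=0$, take $f=g_L$.

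For each $x$, Hoeffding's inequality shows that each of the events $\pm(f(x)-g_L(x))\ge1/2$ has probability at most $\exp(-k'/(8k))\le1/n$. With $E_f=\{(x,y):yf(x)\le1/2\}$, it follows that
$$\operatorname{err}_S(h_L)\le\mathbb E_fP_S(E_f)+\frac1n,\qquad\mathbb E_f\hat P(E_f)\le\hat e_L+\frac1n .$$

The function $f$ uses at most $s=k+k'$ landmarks. By Sauer's lemma, the events $E_f$ defined by all such functions satisfy $\Pi(2n)\le d^s(2n+1)^{s+1}$. Apply (4) to this class for each $k\le n$, with $\delta'=\delta/n$. Then $\epsilon=O(\Gamma_L)$. Averaging (4) over $f$ and using the concavity of the square root completes the proof. ∎

### C. Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* Put $q_0=0$ and $\mu_0=V-\sum_{i\in I}\mu_i\in(0,f_0)$, where $0$ is a new index. Change variables in (1) by $u_j=\alpha_jw_j^{l-1}$. The penalties are at least $\pi_l(u)$.

For $0<\mu<f$ we have $f[z]_+\ge\mu z$, with equality only at $z=0$. The objective is therefore at least
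$$\sum_{i\in I\cup\{0\}}\mu_i\big(1-e(u)-q_i(u)\big)+\pi_l(u)=V .$$
At $u=w$ the hinge loss is zero and the penalties equal $\pi_l(w)=V$. Conversely, equality requires $e(u)=1$ and $q_i(u)=0$ for all $i\in I$. By the spanning assumption, this forces $u=w$. ∎

*Proof of Lemma 3:* Since $Z\ge4MS\ge8$, the coefficients of the anchor and of the rungs are at most $1/2$ in absolute value, and those of the equalizers are at most $5/8$. All types are thus valid.

Let $w^l$ be the vector in the statement. Its entries lie in $(0,1/2]$, and at this vector $(a,c,e)=(a_l,c_l,1)$. Every equalizer has margin 1. If $r=1$, both rungs have margin 1. If $r\ge3$, then
$$q_i(w^l)=M\big(r^{-u}+\theta2^u-1-\theta\big),\qquad u=l-i .$$
This is a convex function of $u$ that vanishes at $0$ and $1$, so it is nonnegative at all integers. Hence every type has margin at least 1. Taking $w^*=w^1$, whose 1-norm is $3Z\le1/(\lambda+b)$, proves goodness.

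We verify Lemma 2 by induction on $l$. The price has the form
$$\pi_l=P_1\frac a{a_l}+P_2\frac c{c_l}+P_3e. \tag{5}$$
For $l=1$, all three coefficients equal $(\lambda+b)Z$. For $l\ge2$,
$$P_1=\lambda m+bZa_l,\qquad P_2=\lambda m\frac{c_l}{c_{l-1}}+bZc_l,\qquad P_3=\lambda m+bZ .$$
By (2), $V:=P_1+P_2+P_3\le7/64$. If $r\ge3$, then also $1\le P_2/P_1\le3$. Therefore
$$V<\tfrac18\quad\text{and, if }r\ge3,\quad\theta<P_2/P_1<2\theta r. \tag{6}$$

If $r\ge3$, (6) provides $\mu,\mu'>0$ such that
$$(P_1,P_2)=M\mu\,(1,\theta)+M\mu'\,(1/r,2\theta).$$
Adding the two coordinates gives $P_1+P_2=M(1+\theta)(\mu+\mu')$. It follows that $\pi_l=Ve+\mu q_l+\mu'q_{l-1}$, and both $q_l$ and $q_{l-1}$ vanish at $w^l$. If $r=1$, the analogous identity holds for the two rungs with $\mu=P_1/2$ and $\mu'=P_2/2$. In both cases
$$\mu+\mu'\le\frac{P_1+P_2}M<\frac1{8M},\qquad V-\mu-\mu'>P_3. \tag{7}$$

On a typical sample, each rung has frequency at least $1/(8M)$ and the anchor has frequency at least $1/8$. The forms $w_j-\bar w$ sum to zero in each group, so we may give all equalizers the same small positive multiplier without changing the identity. Together with $e$ and the two rungs, they span all linear forms. Lemma 2 applies. ∎

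When $L=r=1$, this proof does not use $\lambda m\le1/64$. Taking $Z=8$ and $m$ arbitrarily large gives the entry "unbounded" in Table I.

### D. Proof of Theorem 2

*Proof:* Let $m=\lfloor1/(64\lambda)\rfloor$, so that $m\ge16$ and $m\ge2^{-7}/\lambda$. Let $\rho=(\lambda+b)^{-1/(L-1)}$, so that $s_L=\rho/\lambda$.

If $\rho<2^{15}$, take $r=1$ and $Z=8$. Then (2) holds and $N=m\ge2^{-22}s_L$.

Otherwise take $r=\lfloor2^{-13}\rho\rfloor\ge4$ and
$$Z=\frac{\lambda m}{(\lambda+b)2^L}. \tag{8}$$
All conditions in (2) are immediate except $Z\ge4MS$. For that one, $L\ge2$ gives
$$Z\ge2^{-L-7}\rho^{L-1}\ge2^{12L-20}S\ge2^{L+2}S\ge4(L+1)S .$$
Here $N=rm\ge2^{-21}s_L$.

In both cases the sample is typical with probability tending to one. By Lemma 3, all landmarks then have positive weight in $w^L$. ∎

### E. Proof of Lemma 4

We use Talagrand's convex concentration inequality [15], centered at the mean. There are absolute constants $C',c'>0$ such that, for $f$ convex and $\Lambda$-Lipschitz in the Euclidean norm and $\sigma$ uniform on the cube,
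$$\Pr\big(|f(\sigma)-\mathbb Ef|>t\big)\le C'\exp(-c't^2/\Lambda^2).$$

*Proof:* Note that $\sqrt\eta\le1/4$. By Hoeffding's inequality, $\|v\|_\infty\le\sqrt\eta$ except with probability $2N\exp(-1/(2\eta))$.

Write $1/(1+z)=1-z+\psi(z)$, where $\psi(z)=z^2/(1+z)$. The vector in the second condition of (3) is then $U^\top(\psi(v_j))_j$. On $[-1/4,1/4]$ we have $0<\psi''\le5$, and $\psi'(0)=0$. Let $\tilde\psi$ equal $\psi$ on $[-\sqrt\eta,\sqrt\eta]$ and continue along its tangents outside this interval. It is convex and $5\sqrt\eta$-Lipschitz.

For each $i$, put
$$f_i^\pm(\sigma)=\frac1{\sqrt N}\sum_{j:\ \pm U_{ji}>0}\tilde\psi(v_j).$$
Both functions are convex. By the Cauchy–Schwarz inequality and $U^\top U=I$, both are $5\eta^{3/2}$-Lipschitz. They have the same mean, since each sum has $N/2$ terms and all $v_j$ have the same law. Thus $|f_i^+-f_i^-|\le\eta/2$ for all $i$, except with probability $2NC'\exp(-c'/(400\eta))$.

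When $\|v\|_\infty\le\sqrt\eta$, the differences $f_i^+-f_i^-$ are the coordinates of $U^\top(\psi(v_j))_j$. For $\eta_0$ small enough, the two failure probabilities sum to at most $1/32$ for all $N\ge2$. ∎

### F. Proof of Lemma 5

*Proof:* All parameters except $\zeta$ are fixed. There are finitely many pairs $(l,\sigma)$, so it suffices to check each requirement for small $\zeta$.

*Validity.* The coefficients of $S(a\pm\xi_i)$ are at most $S(1+\sqrt N/\eta)/Z\le1/2$ in absolute value. The change of anchor modifies the coefficients of every type by $O(\zeta)$. All types are thus valid.

*The candidate solution.* For regular $\sigma$ and $v=\eta U\sigma$, define $w^l$ on $G_1,G_2,G_3$ respectively by
$$\frac{Za_l}N(1+v_j),\qquad\frac{Zc_l}m,\qquad\frac Zm\big(1+\zeta a_l\langle\chi,\sigma\rangle\big).$$
These entries lie in $(0,1]$, and at this vector $(a,c,e,\xi)=(a_l,c_l,1,a_l\sigma)$. Hence all non-rare types have margin at least 1. Rare type $i$ has margin 1 if $\sigma_i=\chi_i$, and margin $1-2Sa_l$ otherwise. The latter equals $-1$ for $l=L$. Taking $w^*=w^1$ with $\sigma=\chi$, whose 1-norm is at most $4Z$, proves goodness.

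Now let $\sigma$ be the record of the sample. We verify Lemma 2 by induction on $l$. The price has constant coefficients on $G_2$ and on $G_3$, so it is a linear combination of $a,c,e$ and the $\xi_i$. We first remove the terms in $\xi_i$, using forms that vanish at $w^l$.

*First iteration.* The coefficient of $\xi_i$ in $\pi_1$ is $(\lambda+b)Z\zeta\chi_i$. Put $\mu_i=(\lambda+b)Z\zeta/S$. If rare type $i$ was drawn, give this multiplier to its form $S(\chi_i\xi_i-a)$. Otherwise give it to the wall form $S(a+\chi_i\xi_i)$. In both cases the form vanishes at $w^1$ and its type has frequency at least $1/n$. For small $\zeta$ we have $\mu_i<1/n$ and $\sum_i\mu_i<P_3/2$, with $P_3$ as in (5).

*Later iterations.* For $j\in G_1$, every vector $w$ satisfies $w_j=\frac ZN(a+\eta(U\xi)_j)$. The part of $\pi_l$ carried by $G_1$ is therefore
$$\frac\lambda{a_{l-1}}\sum_{j\in G_1}\frac{a+\eta(U\xi)_j}{1+v_j}+bZa .$$
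By (3), its coefficient of $\xi_i$ is $-\sigma_it_i\lambda\eta^2/a_{l-1}$ for some $t_i\in[1/2,3/2]$. The group $G_3$ adds $O(\zeta)$ to this coefficient.

We can thus remove $\xi_i$ with the wall form $S(a-\sigma_i\xi_i)$, which vanishes at $w^l$. Since $Sa_{l-1}\ge r$ and $\eta\le1/16$, its multiplier satisfies
$$0<\mu_i\le\frac{2\lambda\eta^2}{Sa_{l-1}}\le\frac{2\eta^2\lambda m}N<\frac1{32N}.$$
This is below the frequency of the wall. Moreover $\sum_i\mu_i\le2\eta^2\lambda m<P_3/2$.

*The remaining price.* In both cases, what remains is
$$P_1'\frac a{a_l}+P_2\frac c{c_l}+P_3'e,\qquad P_3'=P_3+O(\zeta).$$
To find $P_1'$, evaluate at $w^l$, where the removed forms vanish. The part of the price carried by $G_1$ equals $(\lambda+b)Z$ there if $l=1$. If $l\ge2$, it equals $\lambda N/r+bZa_l$, because $w^l=w^{l-1}/r$ on $G_1$. Hence $P_1'=P_1+O(\zeta)$.

The strict inequalities (6) therefore persist, and we obtain two rung multipliers as in Appendix C. By (7), the sum of all multipliers remains below $V$. Finally, give the equalizers of $G_2$ and $G_3$ a common small positive multiplier. The forms used determine $e$, $a$, $c$, $\xi$ and the deviations from the mean in $G_2$ and $G_3$, so they span all linear forms. Lemma 2 applies. ∎

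### G. Proof of Theorem 4

*Proof:* Write $\kappa=\kappa_L$, and take $\kappa_*$ large enough for the estimates below. The definition of $\kappa$ gives
$$b\sqrt\kappa\le1,\qquad(\lambda\kappa)^{L-1}(\lambda+b)\sqrt\kappa\le1. \tag{9}$$
Also $\lambda\sqrt\kappa\le1$. This is clear if $\lambda\kappa\le1$, and follows from (9) otherwise.

*Parameters.* Let $\eta=\eta_0/\ln\kappa$, and let $N$ be the largest power of two not exceeding $2^{-24}\eta^2\kappa$. Then $N=\Theta(\kappa/\ln^2\kappa)$, $\eta\le\eta_0/\ln N$, and
$$4\sqrt N/\eta\le2^{-10}\sqrt\kappa. \tag{10}$$

If $\lambda N\le1/64$, take $r=1$, $m=N$ and $Z=4\sqrt N/\eta$. Then $(\lambda+b)Z\le2^{-9}$ and $8\le Z\le N/2$, so (2) holds.

If $\lambda N>1/64$, let $m$ be the largest power of two not exceeding $1/(256\lambda)$. It is an integer because $\lambda\le\kappa^{-1/2}$. The integer $r=N/m$ satisfies $4<r<512\lambda N\le\lambda\kappa/4$. Define $Z$ by (8). By (9),
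$$Z\ge2^{-L-9}(\lambda\kappa)^{L-1}\sqrt\kappa\ge2^{L-11}S\sqrt\kappa .$$
This is at least $4(L+1)S$ when $\sqrt\kappa\ge2^{13}$, so (2) holds. By (10), it is also at least $4S\sqrt N/\eta$.

In both cases the numerical conditions of Lemma 5 hold, and $d=N+2m\le\kappa$.

*Choice of $\chi$.* The probabilities of the types do not depend on $\chi$. If $\chi$ is uniform, the record is therefore uniform conditionally on the sequence of types drawn. By Lemma 4 and Markov's inequality, for at least three quarters of the vectors $\chi$ the record is irregular with probability at most $1/8$. At most a fraction $1/32$ of the vectors $\chi$ are irregular. Fix a regular $\chi$ with the former property, and then fix $\zeta$ as in Lemma 5.

*The sample.* By (2), $M\le N$. There are thus at most $6N$ non-rare types, each of probability at least $1/(16N)$. By Chernoff's bound, the sample fails to be typical with probability at most
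$$6N\exp\big(-n/(128N)\big)\le1/8 .$$
The expected number of rare draws is $(N-1)/16$. By Markov's inequality, at least half of the rare types are missing from the sample, except with probability $1/8$.

With probability at least $5/8$, none of these three failures occurs. Lemma 5 then gives unique solutions, $\hat e_L=0$, and
$$\operatorname{err}_S(h_L)\ge\frac{N-1}2\cdot\frac1{16n}\ge\frac{c_0\,\kappa}{n\ln^2\kappa}. \qquad∎$$
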